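# Adaptive efficient estimation for autoregressive big data models with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a first order autoregression whose coefficient is a smooth periodic function of time with modulus at most $1-\varepsilon$. The noise is i.i.d. and has a positive density, finite Fisher information, and balanced regularly varying tails of index $0<\alpha<2$. We find the exact asymptotics of the minimax quadratic risk on Sobolev balls of any integer order $k\ge1$. The rate is $n^{-2k/(\alpha k+1)}$, up to a slowly varying factor. The Pinsker constant is replaced by the value of a variational problem for a Poisson experiment. We do not have this value in closed form, but we show that it is not determined by the tails and the Fisher information. We construct one model selection procedure which attains the exact bound for each fixed density and each ball as above. It uses neither the density, the tail index, the regularity nor the radius.

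## 1 Introduction

### 1.1 Problem and motivations

Suppose that we observe

$$y_j=\Big(\sum_{i=1}^q\beta_i\psi_i(x_j)\Big)y_{j-1}+\xi_j,\qquad x_j=j/n,\quad 1\le j\le n. \tag{1.1}$$

Here $y_0$ is a constant, the functions $\psi_i$ are known, and the $\xi_j$ are i.i.d. with an unknown density $p$. The dimension $q$ is unknown and may be infinite. Following Arkoun, Brua and Pergamenshchikov [3], we regard (1.1) as a case of the model

$$y_j=S(x_j)y_{j-1}+\xi_j \tag{1.2}$$

and estimate $S$ under the risk

$$\mathcal R(\widehat S,S)=\mathbf E_{p,S}\|\widehat S-S\|^2,\qquad \|S\|^2=\int_0^1S^2(x)\,dx .$$

In [3] the noise has mean zero, variance one and moments of all orders, and the risk is maximized over a family of such laws. The minimax risk on a Sobolev ball then has order $n^{-2k/(2k+1)}$. Its constant is that of Pinsker [17] for white noise of intensity $\int(1-S^2)$, and it is attained adaptively. For minimax rates under moment conditions see [10, 15], and for irregular noise see [12].

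In an autoregression the noise also generates the design. One observation carries the information $I\,\mathbf Ey_{j-1}^2$, where $I$ is the Fisher information of $p$. If the variance is infinite, so is this quantity, and the van Trees inequality used in [3] gives nothing. In fact heavy tails help: after a large shock, the ratio $y_j/y_{j-1}$ is a very precise measurement of $S(x_j)$.

For a constant coefficient this effect is well known [5, 13]. The closest earlier results are those of Davis, Knight and Liu [7] and of Andrews, Calder and Davis [2]. They obtain errors of order $n^{-1/\alpha}$, with non-Gaussian limits, for M-estimators and for maximum likelihood. For time-varying coefficients, consistent local estimators and asymptotically normal self-weighted ones are studied in [1].

We ask what replaces Pinsker's theorem in this situation, and whether the resulting bound can be attained when the noise law is unknown. Suppose, for example, that $p$ is positive, $I<\infty$, and the tails are balanced with $\mathbf P(|\xi_1|>x)\sim cx^{-\alpha}$, $0<\alpha<2$. We prove that the local minimax risk near a stable function $S$, on a periodic Sobolev ball of order $k$ and squared radius $r$ centred at $S$, is equivalent to

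$$(1+\alpha k)\,r^{\frac1{\alpha k+1}}\Big(\frac1{\alpha k}\int_0^1\varsigma(S(x))\,dx\Big)^{\frac{\alpha k}{\alpha k+1}}(cn)^{-\frac{2k}{\alpha k+1}},$$

where $\varsigma$ is defined in (4.2). If $k(2-\alpha)>1$, this is smaller than the usual parametric order $1/n$. A single estimator attains the bound for each such $p$, although the bound applies also to estimators that know $p$. To our knowledge, no exact nonparametric minimax constant has been published for an autoregression with infinite variance.

### 1.2 Main tools

A window of the optimal width contains only finitely many dominant shocks, on average. The local experiment is therefore not asymptotically Gaussian. Its limit is built on the Poisson cluster process of Davis and Resnick [8].

We express the constant through Bayes risks in this limit, in the spirit of the minimax Bayes method [9, 17]. The lower bound uses independent priors on functions that vanish at the ends of short windows. The main difficulty is to show that these boundary conditions cost nothing. We use a special property of the limit experiment: by thinning and rescaling the Poisson points, one can multiply the unknown signal by any function with values in $[0,1]$. This allows us to localize with a quadratic partition of unity, as in the IMS formula for Schrödinger operators [6].

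For adaptation we hold out a few very large shocks. They reveal $S$ almost exactly at nearly uniform random points, and so permit the comparison of arbitrary nonlinear estimators. We also use least median fitting [19], a variant of Lepski's method [14], and the median of repeated trials [16].

### 1.3 Organization of the paper

Section 2 contains the conditions and the preliminary estimators, and Section 3 the model selection procedure. The main results are stated in Section 4. Section 5 studies the Poisson experiment. The lower and upper bounds are proved in Sections 6 and 7. The remaining proofs are in the Appendix.

## 2 Point-wise estimation method

Put $\bar F(x)=\mathbf P(|\xi_1|>x)$. We assume throughout the following condition.

**H.** *The density $p$ is positive and absolutely continuous, and $I=\int\dot p^2/p<\infty$. The function $\bar F$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and $\mathbf P(\xi_1>x)/\bar F(x)\to c_+\in[0,1]$ as $x\to\infty$.*

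Examples are the Student laws with fewer than two degrees of freedom, including the Cauchy law. No symmetry or centering is required.

Let $H^k$ be the space of 1-periodic functions with $k$ derivatives in $L_2[0,1]$, and let $|\cdot|_*$ be the uniform norm. Fix an integer $k\ge1$, numbers $r>0$ and $0<\varepsilon<1$, and a centre $S_0\in H^k$ with $|S_0|_*<1-\varepsilon$. We work on the class

$$\mathcal W=\{S\in H^k:\ |S|_*\le1-\varepsilon,\ \|S^{(k)}-S_0^{(k)}\|^2\le r\}. \tag{2.1}$$

For $x>1$ define $A(x)$ by $\bar F(A(x))=1/x$. Define the bandwidth $h_n$ and the accuracy $\delta_n$ by

$$h_n^kA(nh_n)=1,\qquad \delta_n=h_n^k. \tag{2.2}$$

Since $A$ is regularly varying with index $1/\alpha$, the sequence $h_n$ is regularly varying with index $-1/(\alpha k+1)$. If $\bar F(x)\sim cx^{-\alpha}$, then $\delta_n^2\sim(cn)^{-2k/(\alpha k+1)}$.

Constants $c,C$ may depend on $p$, $y_0$ and $\mathcal W$. Bounds are for large $n$ and are uniform in $S\in\mathcal W$. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/n$.

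We first split the data. Put $\ell=\lceil\ln^2n\rceil$ and cut $\{1,\dots,n\}$ into *segments* of $\ell^2$ consecutive indices, dropping an incomplete last one. An index is *usable* if it is not among the first $\ell$ of its segment. Our estimators use only the pairs $(y_{j-1},y_j)$ with usable $j$. The *restarted process* obeys (1.2), except that $y_j=\xi_j$ at the first index of each segment. Its segments are independent.

**Proposition 2.1.** *The total variation distance between the joint laws of the usable pairs for the original and the restarted process is at most $Cne^{-c\ell}$.*

Risk bounds for bounded estimators can thus be proved for the restarted process. Propositions 2.2 and 2.3 refer to that process.

For $1\le g\le\ell$, the $g$-th *validation sample* consists of the segments whose number equals $g$ modulo $\ell^2$. The other segments form the *training sample*. Given an integer $m\ge2$, every $m$-th training segment goes to the *pilot sample*, and the remaining ones go to the *main sample*.

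Take the training or the pilot sample, an interval $J$, and positive integers $N,d$. Divide $J$ into $N$ equal parts. Let $j_i$ maximize $|y_{j-1}|$ over the usable indices of those segments of the sample which lie in the $i$-th part. Set

$$b_{J,N}=\operatorname*{med}_{i\le N}|y_{j_i-1}|,\qquad
P_{J,N}\in\operatorname*{argmin}_{\deg P<d}\ \operatorname*{med}_{i\le N}\Big|\frac{y_{j_i}}{y_{j_i-1}}-P(x_{j_i})\Big| .$$

The median is the $\lceil N/2\rceil$-th smallest value, and minimizers are chosen measurably. Any quantity whose definition fails for lack of data is set to zero. Put $\omega_J=|J|^{k-1/2}\|S^{(k)}\|_{L_2(J)}$.

**Proposition 2.2.** *Let $d\ge k$, $n|J|/N\ge\ell^6$ and $N\ge C_1(8d)^d$. With probability at least $1-e^{-cN}$,*

$$C_1^{-1}\le\frac{b_{J,N}}{A(n|J|/N)}\le C_1,\qquad \sup_J|P_{J,N}-S|\le(8d)^d\omega_J+\frac N{b_{J,N}}. \tag{2.3}$$

*Here $C_1$ is a constant, which for the pilot sample depends on $m$.*

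Write $\operatorname{pr}(w;P,\Delta)$ for the point of $[P-\Delta,P+\Delta]$ nearest to $w$. If $|P-S|\le\omega+\Delta$ with $\omega\ge0$, then

$$|\operatorname{pr}(w;P,\Delta)-S|\le\min\{\max(|w-S|,\omega),\ \omega+2\Delta\}. \tag{2.4}$$

Indeed, the projection lies in the interval, between $w$ and the projection of $S$. The *$(J,N)$-projection* at $x\in J$ is the map $w\mapsto\operatorname{pr}(w;P_{J,N}(x),N/b_{J,N})$. We use it to define two estimators.

The *pilot estimator* $\check S$, with parameters $(d,m,h)$, uses the pilot sample. Divide $[0,1]$ into $\lceil m/h\rceil$ equal intervals. On each such interval $J$, start from zero and apply the $(J,N)$-projections for $N=2,4,8,\dots$, as long as $N\le\ell$. Then project onto $[-1,1]$.

The *reference estimator* $\bar S$ uses the training sample and the largest $d$ with $(8d)^d\le\ln n$. At a point $x$, start from zero and apply the $(J,\ell)$-projections for all dyadic intervals $J\ni x$ with $n|J|\ge\ell^7$, from the longest to the shortest.

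**Proposition 2.3.** *(i) Let $d=k$, let $m$ be fixed, and let $h\sim\tau h_n$ with $\tau>0$. Then, for $x>0$,*

$$\mathbf E\|\check S-S\|^2\le C_m\delta_n^2,\qquad
\mathbf E\|(|\check S-S|-x\delta_n)_+\|^2\le(Cm^{-2k}+C_mx^{-2})\delta_n^2 .$$

*The constants may depend on $\tau$, but $C$ does not depend on $m$.*

*(ii) There are a constant $C_0$ and a nonrandom function $\omega\ge0$ with $\|\omega\|=o(\delta_n)$ such that, with overwhelming probability, $|\bar S-S|\le\omega+\ell^{C_0}\delta_n$ on $[0,1]$.*

## 3 Model selection

We begin with a countable list of local rules, which does not depend on the model. For each integer $T\ge1$, fix a sequence of test functions $(\varphi_\iota)_{\iota\ge1}$. It is the union over $M\ge1$ of countable subsets of

$$C_c\big((0,T)\times(\mathbb R\setminus\{0\})\times\mathbb R^M\big),$$

each of which determines the vague topology of measures on its space. For each $L\ge1$, fix a countable uniformly dense subset of $C_c(\mathbb R^{1+L};L_2[0,T])$. Its elements $G$ are called *rules*.

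A *type* is a tuple $(d,m,m_1,R,T,G)$ of five positive integers, with $m\ge2$, and a rule. Enumerate the types. Let $\Lambda$ be the set of triples $\lambda$ consisting of one of the first $n$ types, an integer $2\le W\le n$, and a number $a\in\{e^{i/\ell}:0\le i\le\ell^2\}$. Let $\Pi_D$ be the orthogonal projection onto trigonometric polynomials of degree at most $D$.

For $\lambda\in\Lambda$ put

$$h=\frac{1+1/m}{TW},\qquad \widetilde S=\Pi_{1/(m_1h)}\check S,\qquad e_j=y_j-\widetilde S(x_j)y_{j-1}.$$

Consider the windows $J_w=[z_w,z_w+Th]$ modulo 1, where $z_w=w/W$ and $1\le w\le W$. In the window $J_w$ use the local time $t_j=(x_j-z_w)/h$, and compute

$$X_{w,\iota}=\sum_j\varphi_\iota(t_j,e_j/a,e_{j+1},\dots,e_{j+M}),\qquad G_w=G(\widetilde S(z_w),X_{w,1},\dots,X_{w,L}). \tag{3.1}$$

The sum is over those $j$ for which $j,\dots,j+M$ are usable, belong to one segment of the main sample, and lie in the window.

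For each $m$ fix $\chi_m\in C_c^\infty(0,1)$ with $\chi_m\ge0$ and $\sum_{w\in\mathbb Z}\chi_m^2(x-wm/(m+1))=1$. Put $\chi(t)=\chi_m(t/T)$ and $\chi_{(w)}(x)=\chi((x-z_w)/h)$. Then $\sum_w\chi_{(w)}^2=1$. Define

$$S^\circ(x)=\widetilde S(x)+\frac1a\sum_w\chi_{(w)}(x)\,G_w\Big(\frac{x-z_w}h\Big). \tag{3.2}$$

The estimator $\widehat S_\lambda$ is $\operatorname{pr}(S^\circ;\check S,R/a)$, projected onto $[-1,1]$.

To choose $\lambda$, put $D=n/\ell^5$ and

$$\widehat S_{\lambda,\rho}=\Pi_D\operatorname{pr}(\widehat S_\lambda;\bar S,\rho),\qquad \rho\in\{2^{-i}:0\le i\le\ell\}.$$

Let $K=\lceil e^{\sqrt{\ln n}}\rceil$, and compute $b=b_{[0,1],K}$ from the training sample. An index $j$ of a validation sample is *eligible* if $j-1$ and $j$ are usable. It is a *test point* if, in addition, $|y_{j-2}|\le\sqrt b$ and $|y_{j-1}|>b$.

Let $\mathrm{Err}_g(\lambda,\rho)$ be the root mean square of $y_j/y_{j-1}-\widehat S_{\lambda,\rho}(x_j)$ over the test points of the $g$-th validation sample. Choose

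$$(\widehat\lambda,\widehat\rho)\in\operatorname*{argmin}_{\lambda,\rho}\Big\{\operatorname*{med}_{g\le\ell}\mathrm{Err}_g(\lambda,\rho)+\rho K^{-1/8}\Big\}. \tag{3.3}$$

The final estimator $\widehat S_*$ is $\widehat S_{\widehat\lambda,\widehat\rho}$, projected onto $[-1,1]$. It is a function of the observations alone.

**Theorem 3.1.** *Under H, uniformly on any class (2.1),*

$$\mathcal R(\widehat S_*,S)\le(1+o(1))\min_{\lambda\in\Lambda}\mathcal R(\widehat S_\lambda,S)+o(\delta_n^2).$$

## 4 Main results

Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu(u,\infty)=c_+u^{-\alpha}$ and $\nu(-\infty,-u)=(1-c_+)u^{-\alpha}$ for $u>0$. Let $(t_l,u_l)$ be the points of a Poisson process on $(0,T)\times(\mathbb R\setminus\{0\})$ with intensity $dt\,\nu(du)$. For $|s|<1$ and $f\in C[0,T]$, the *Poisson experiment* consists in observing these points and

$$Y_{l,i}=s^iu_lf(t_l)+\xi_{l,i},\qquad i=0,1,2,\dots \tag{4.1}$$

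Here $0^0=1$, and the $\xi_{l,i}$ are i.i.d. with density $p$, independent of the points. A point represents a large shock, and (4.1) represents the observations made while it decays. Denote the law of the observations by $Q_{s,f}$ and the norm of $L_2[0,T]$ by $\|\cdot\|_T$.

All priors below have finite support. Let $H_0^k(0,T)$ be the closure of $C_c^\infty(0,T)$ in the Sobolev norm of order $k$. For a prior $\mu$ on this space, define its Bayes risk and its energy by

$$\mathcal B_s(\mu)=\inf_{\widehat f}\sum_f\mu(f)\,\mathbf E_{s,f}\|\widehat f-f\|_T^2,\qquad \mathcal E(\mu)=\sum_f\mu(f)\|f^{(k)}\|_T^2 .$$

Set

$$\varsigma(s)=\sup_{T>0}\ \sup_\mu\ \frac{\mathcal B_s(\mu)-\mathcal E(\mu)}T. \tag{4.2}$$

This function depends only on $p$ and $k$.

**Proposition 4.1.** *Under H, the function $\varsigma$ is continuous on $(-1,1)$, and $0<\varsigma(s)\le\varsigma(0)<\infty$.*

Put $\kappa=\alpha k/(\alpha k+1)$ and

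$$\varsigma_*(S)=\int_0^1\varsigma(S(x))\,dx,\qquad \upsilon(S)=\varsigma_*(S)^{-\kappa},\qquad l_{k,\alpha}(r)=(1+\alpha k)(\alpha k)^{-\kappa}r^{1-\kappa}.$$

Differentiation gives, for $z>0$,

$$\min_{\tau>0}\big(\tau^{-2/\alpha}z+\tau^{2k}r\big)=l_{k,\alpha}(r)\,z^\kappa. \tag{4.3}$$

**Theorem 4.1.** *Under H, for any class (2.1) and any $\rho_0>0$,*

$$\liminf_{n\to\infty}\ \delta_n^{-2}\inf_{\widehat S}\ \sup_{S\in\mathcal W,\ |S-S_0|_*\le\rho_0}\upsilon(S)\,\mathcal R(\widehat S,S)\ge l_{k,\alpha}(r).$$

*The infimum is over all estimators, including those that use $p$ and $\mathcal W$.*

**Theorem 4.2.** *For every density satisfying H and every class (2.1), the procedure (3.3) satisfies*

$$\limsup_{n\to\infty}\ \delta_n^{-2}\sup_{S\in\mathcal W}\upsilon(S)\,\mathcal R(\widehat S_*,S)\le l_{k,\alpha}(r).$$

Together with Proposition 4.1, these theorems give the efficiency property.

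**Corollary 4.1.** *Under the same conditions,*

$$\sup_{S\in\mathcal W}\upsilon(S)\mathcal R(\widehat S_*,S)\sim\inf_{\widehat S}\sup_{S\in\mathcal W}\upsilon(S)\mathcal R(\widehat S,S)\sim l_{k,\alpha}(r)\,\delta_n^2 .$$

*If $S_0=0$, then also*

$$\sup_{S\in\mathcal W}\mathcal R(\widehat S_*,S)\sim\inf_{\widehat S}\sup_{S\in\mathcal W}\mathcal R(\widehat S,S)\sim l_{k,\alpha}(r)\,\varsigma(0)^\kappa\,\delta_n^2 .$$

**Remark 1.** The constant in [3] is the right side of (4.3) with $\alpha=2$ and $z=\frac{2k^2}{\pi(k+1)(2k+1)}\int(1-S^2)$. Thus $\varsigma(s)$ takes over the role of $1-s^2$. Since the centre in Theorem 4.1 is arbitrary, the weight $\upsilon$ is sharp near every $S_0$.

In regular regression models, the noise enters the sharp bound only through its Fisher information [11]. Here this is no longer true.

**Proposition 4.2.** *Fix $\alpha,c_+,k$ and $s$. Among densities satisfying H, the value $\varsigma(s)$ is not a function of $I$.*

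We now return to (1.1). Let $(\psi_i)$ be an orthonormal basis of $L_2[0,1]$, identify $\beta$ with $S=\sum_i\beta_i\psi_i$, and put $\widehat\beta_{*,i}=(\widehat S_*,\psi_i)$. Parseval's identity turns Corollary 4.1 into the following statement, which involves no sparsity condition.

**Corollary 4.2.** *Under H, for any class (2.1),*

$$\sup_{S\in\mathcal W}\upsilon(S)\,\mathbf E_{p,S}|\widehat\beta_*-\beta|^2\sim\inf_{\widehat\beta}\sup_{S\in\mathcal W}\upsilon(S)\,\mathbf E_{p,S}|\widehat\beta-\beta|^2\sim l_{k,\alpha}(r)\,\delta_n^2 .$$

**Remark 2.** The limits hold for each fixed $p$. We claim no uniformity over all densities satisfying H. The procedure searches an enumerated list of rules. It proves that the bound is attainable, but it is not proposed as a practical algorithm.

## 5 The Poisson experiment

Since the derivative of $\sqrt p$ has squared norm $I/4$,

$$\int\big(\sqrt{p(x-v)}-\sqrt{p(x)}\big)^2dx\le Iv^2/4. \tag{5.1}$$

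We also use the tail bound $\mathbf P(|y_j|>x)\le C\bar F(x)$, proved in Lemma A.1.

**Lemma 5.1.** *The law $Q_{s,f}$ is equivalent to $Q_{s,0}$. The map $(s,f)\mapsto Q_{s,f}$ is continuous in total variation on $(-1,1)\times C[0,T]$.*

**Proof.** Since $\alpha<2$, we have $\sum_lu_l^2<\infty$ almost surely. Given the points, the laws are products of equivalent factors. By (5.1), the squared Hellinger distances between the factors for $(s,f)$ and $(s',f')$ have sum at most

$$\frac I4\sum_lu_l^2\sum_{i\ge0}|s^if-s'^if'|_*^2 .$$

This is finite, so the products are equivalent by Kakutani's theorem. It tends to zero as $(s',f')\to(s,f)$, so continuity follows by dominated convergence. ∎

In particular, $\mathcal B_s(\mu)$ is continuous in $s$. The next lemma is a version of the point process convergence in [8]. It applies to both the original and the restarted process.

**Lemma 5.2.** *Fix $T,\eta>0$ and $M\ge1$. Consider windows $[z,z+Th]$ with $nh\to\infty$, and put $t_j=(x_j-z)/h$. Let the coefficients satisfy $|S_n|_*\le1-\varepsilon$ and tend to $s$ uniformly on the windows. Let $\mathcal J$ be sets of indices $j$ such that $j,\dots,j+M$ lie in the window and include no restart. Suppose that $a\to\infty$ and that the measure giving mass $\bar F(a)$ to each $t_j$, $j\in\mathcal J$, tends weakly to Lebesgue measure on $[0,T]$. Then the finite configuration*

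$$\big\{\big(t_j,\ \xi_j/a,\ (\xi_{j+1+i},\,y_{j+i}/a)_{0\le i<M}\big):\ j\in\mathcal J,\ |\xi_j|>\eta a\big\}$$

*converges in law to $\{(t_l,u_l,(\xi_{l,i},s^iu_l)_{0\le i<M}):|u_l|>\eta\}$.*

**Proof.** The pairs $(t_j,\xi_j/a)$ converge by the Poisson limit theorem for independent rare events [18, Chapter 3]. The probability that some selected $j$ has $|y_{j-1}|>\sqrt a$, or is followed by another exceedance within $M$ steps, is at most

$$|\mathcal J|\,\bar F(\eta a)\big(C\bar F(\sqrt a)+M\bar F(\eta a)\big)\to0.$$

Given the positions and values of all exceedances, the other innovations are i.i.d., with a law tending to $p$ in total variation. This gives the limit of the marks $\xi_{j+1+i}$. The recursion then gives $y_{j+i}/a=s^i\xi_j/a+o_{\mathbf P}(1)$ at all selected indices. ∎

For a prior $\mu$ and a nonnegative vector $Z=(Z_f)$, put

$$\Psi(Z)=\min_{\widehat f\in L_2[0,T]}\sum_f\mu(f)Z_f\|\widehat f-f\|_T^2 .$$

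This function is Lipschitz, homogeneous of degree one, and nondecreasing in each coordinate. If $Z$ is the vector of likelihood ratios of an experiment, its Bayes risk is $\mathbf E\Psi(Z)$ under the reference law. Let

$$Z_f^{\eta,M}=\prod_{|u_l|>\eta}\ \prod_{i<M}\frac{p(\xi_{l,i}-s^iu_lf(t_l))}{p(\xi_{l,i})}.$$

**Lemma 5.3.** *Suppose that for each $(\eta,M)$ the random vectors $Z_n$ factor coordinatewise into nonnegative vectors $Z_n'Z_n''$. Assume that $Z_n'\to Z^{\eta,M}$ in law and that, for all $f$ and $x>0$,*

$$\lim_{\eta\to0,\,M\to\infty}\ \limsup_n\mathbf P(|Z''_{n,f}-1|>x)=0.$$

*Then $\liminf_n\mathbf E\Psi(Z_n)\ge\mathcal B_s(\mu)$.*

**Proof.** We have $\Psi(Z_n)\ge\Psi(Z_n')\min_fZ''_{n,f}$. Hence, for $B>0$ and $0<x<1$,

$$\liminf_n\mathbf E\Psi(Z_n)\ge(1-x)\Big(\mathbf E\big[\Psi(Z^{\eta,M})\wedge B\big]-B\limsup_n\mathbf P\big(\min_fZ''_{n,f}<1-x\big)\Big).$$

By Lemma 5.1, the $Z_f^{\eta,M}$ are conditional expectations of $dQ_{s,f}/dQ_{s,0}$, so they are uniformly integrable. Also $\mathbf E\Psi(Z^{\eta,M})\ge\mathcal B_s(\mu)$, because the left side is the Bayes risk based on part of the observations. Choose $B$ large, then let $\eta\to0$ and $M\to\infty$, and finally let $x\to0$. ∎

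We now turn Bayes bounds into a single rule that works without boundary conditions on $f$. In the Poisson experiment put

$$X_\iota=\sum_l\varphi_\iota(t_l,u_l,Y_{l,0},\dots,Y_{l,M-1}).$$

These statistics generate the σ-field of the observations.

**Lemma 5.4.** *Let $T$ be a positive integer, let $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$, and let*

$$\mathcal K=\{f:\|f\|_T^2+\|f^{(k)}\|_T^2\le R_1\}.$$

*There is a finite continuous function $v$ on $(-1,1)$, with $0\le v\le\varsigma$, such that for every $\gamma>0$ some rule $G$ satisfies*

$$\mathbf E_{s,f}\|G(s,X_1,\dots,X_L)-\chi f\|_T^2\le Tv(s)+\|(\chi f)^{(k)}\|_T^2+\gamma \tag{5.2}$$

*for all $|s|\le1-\varepsilon$ and $f\in\mathcal K$.*

**Proof.** The set $\mathcal K$ is compact in $C[0,T]$. For a prior $\mu$ on $\mathcal K$, let $\chi\mu$ be its image under $f\mapsto\chi f$. This is a prior on $H_0^k(0,T)$. Put

$$v(s)=T^{-1}\sup_\mu\big(\mathcal B_s(\chi\mu)-\mathcal E(\chi\mu)\big).$$

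Then $0\le v\le\varsigma$. The Bayes estimators have squared norm at most $R_1$, so $v$ is finite and, by Lemma 5.1, continuous.

*Step 1: multiplication by $\chi$.* Given observations with law $Q_{s,f}$, keep the $l$-th point with probability $\chi(t_l)^\alpha$. For a retained point, replace $u_l$ by $u_l'=u_l/\chi(t_l)$. By homogeneity of $\nu$, the new points are Poisson with intensity $dt\,\nu(du)$ over $\{\chi>0\}$. Moreover,

$$Y_{l,i}=s^iu_l'\,(\chi f)(t_l)+\xi_{l,i}.$$

Over $\{\chi=0\}$, add independent Poisson points marked with pure noise. The result has law $Q_{s,\chi f}$, and the construction does not use $f$.

Apply the Bayes estimator for $\chi\mu$ to these new observations, and average over the randomization. By Jensen's inequality we obtain an estimator of $\chi f$, based on $Q_{s,f}$, whose $\mu$-average risk is at most $\mathcal B_s(\chi\mu)$.

*Step 2: one value of $s$.* Let $\mathcal G$ be the convex set of continuous functions of finitely many $X_\iota$ with values in the ball $\{\|\cdot\|_T^2\le R_1\}$. Put

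$$\mathcal D(G,f)=\mathbf E_{s,f}\|G-\chi f\|_T^2-\|(\chi f)^{(k)}\|_T^2 .$$

By martingale convergence and density of continuous functions, the estimator of Step 1 is a mean square limit of elements of $\mathcal G$ under the mixture law. Therefore

$$\inf_{G\in\mathcal G}\sum_f\mu(f)\mathcal D(G,f)\le Tv(s)\quad\text{for every prior }\mu\text{ on }\mathcal K. \tag{5.3}$$

By Lemma 5.1, the first term of $\mathcal D$ is continuous in $(s,f)$, uniformly in $G\in\mathcal G$. Partition $\mathcal K$ into finitely many cells on which this term varies by at most $\gamma/8$. In each cell choose $f_i$ minimizing $\|(\chi f)^{(k)}\|_T^2$ up to $\gamma/8$. Then

$$\sup_{f\in\mathcal K}\mathcal D(G,f)\le\max_i\mathcal D(G,f_i)+\gamma/4 .$$

For finitely many convex functions on a convex set, the separation theorem gives

$$\inf_G\max_i\mathcal D(G,f_i)=\max_\mu\inf_G\sum_i\mu(f_i)\mathcal D(G,f_i).$$

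By (5.3), some $G_s\in\mathcal G$ thus satisfies $\sup_{\mathcal K}\mathcal D(G_s,f)\le Tv(s)+\gamma/2$.

*Step 3: all values of $s$.* By continuity, the same $G_s$ works in a neighbourhood of $s$, with $3\gamma/4$ in place of $\gamma/2$. Cover $[-1+\varepsilon,1-\varepsilon]$ by finitely many such neighbourhoods. Combine the corresponding $G_s$ by a compactly supported continuous partition of unity in $s$. Convexity preserves the bound.

Each $|X_\iota|$ is bounded by a constant times a Poisson count whose law does not depend on $(s,f)$. We can therefore make the combined function compactly supported at an arbitrarily small cost in risk. Uniform approximation by a rule from the countable list gives (5.2). ∎

## 6 Lower bound

We first treat one window.

**Lemma 6.1.** *Let $\mu$ be a prior on $H_0^k(0,T)$, let $nh\to\infty$, and put $a=A(nh)$. Suppose that $|S_n|_*\le1-\varepsilon$ and that $S_n\to s$ uniformly on windows $[z,z+Th]\subset[0,1]$. Let $B_n$ be the Bayes risk for $f$, under the loss $\|\cdot\|_T^2$, in the model (1.2) with coefficient $S_n+a^{-1}f((\cdot-z)/h)$. Then $\liminf B_n\ge\mathcal B_s(\mu)$.*

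**Proof.** Under the coefficient $S_n$ we have $B_n=\mathbf E\Psi(Z_n)$, where

$$Z_{n,f}=\prod_j\frac{p(\xi_j-f(t_j)y_{j-1}/a)}{p(\xi_j)}.$$

Products and sums in this proof run over the window. Let $\mathcal C$ be the set of indices that come $1,\dots,M$ steps after an index $j$ of the window with $|\xi_j|>\eta a$. Let $Z_n'$ be the product over $\mathcal C$, and $Z_n''$ the remaining product. Since $p$ is continuous and positive, Lemma 5.2 gives $Z_n'\to Z^{\eta,M}$ in law.

Put $\vartheta=1-\varepsilon$, and let $j_0$ be the index preceding the window. If $j\notin\mathcal C$, then in the expansion of $y_{j-1}$ from time $j_0$, every innovation exceeding $\eta a$ in modulus has lag at least $M$. Young's convolution inequality gives

$$\sum_{j\notin\mathcal C}y_{j-1}^2\le C\Big(y_{j_0}^2+\sum_j\xi_j^2\mathbf 1_{\{|\xi_j|\le\eta a\}}+\vartheta^{2M}\sum_j\xi_j^2\Big).$$

Divide by $a^2$. The first term tends to zero in probability. By (A.2), the mean of the second tends to $T\alpha\eta^{2-\alpha}/(2-\alpha)$. The variables $a^{-2}\sum_j\xi_j^2$ are tight, by the same estimate and the tightness of $a^{-1}\max_j|\xi_j|$.

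Membership of $j$ in $\mathcal C$ is predictable. Lemma A.2 therefore shows that $Z_n''$ satisfies the condition of Lemma 5.3, which completes the proof. ∎

Partition $[0,1]$ into finitely many intervals $D_i$, and choose a pair $(T_i,\mu_i)$ as in (4.2) for each of them. Put

$$\bar B=\sum_i\int_{D_i}\frac{\mathcal B_{S_0(x)}(\mu_i)}{T_i}\,dx,\qquad \bar E=\sum_i|D_i|\frac{\mathcal E(\mu_i)}{T_i}.$$

**Proposition 6.1.** *If $\bar B>\bar E$, then for every $\rho_0>0$,*

$$\liminf_n\ \delta_n^{-2}\inf_{\widehat S}\sup_{S\in\mathcal W,\ |S-S_0|_*\le\rho_0}\mathcal R(\widehat S,S)\ge l_{k,\alpha}(r)(\bar B-\bar E)^\kappa .$$

**Proof.** A prior with zero energy is concentrated at zero, so $\bar E>0$. Fix $0<r'<r$ and define $\tau$ by $\tau^{-2/\alpha}\bar E=\tau^{2k}r'$. Put $h=\tau h_n$ and $a=A(nh)$, so that $a\delta_n\to\tau^{1/\alpha}$.

Fill each $D_i$ with as many consecutive windows $[z_w,z_w+T_ih]$ as possible. Draw the functions $f_w$ independently from the corresponding priors $\mu_i$, extend them by zero, and put

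$$S=S_0+a^{-1}\sum_wf_w((\cdot-z_w)/h).$$

Then $|S-S_0|_*\le C/a\to0$, and

$$\|S^{(k)}-S_0^{(k)}\|^2=a^{-2}h^{1-2k}\sum_w\|f_w^{(k)}\|^2_{L_2(\mathbb R)}.$$

The mean of this sum tends to $r'$, and its terms are independent and of size $O(h)$. By Hoeffding's inequality, $S$ lies in the required class except with probability $e^{-c/h}$. We may restrict attention to estimators with values in $[-1,1]$. The minimax risk is then at least the Bayes risk minus $4e^{-c/h}$.

Split the loss over the windows. When estimating $f_w$, reveal all the other functions, which can only lower the Bayes risk. Let $B_{n,w}$ be the smallest resulting conditional Bayes risk over their possible values. The total Bayes risk is at least $a^{-2}h\sum_wB_{n,w}$.

For $x$ in the interior of $D_i$, let $w(x)$ be the window containing $x$. Lemma 6.1 gives $\liminf B_{n,w(x)}\ge\mathcal B_{S_0(x)}(\mu_i)$. By Fatou's lemma, the lower limit in the proposition is at least

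$$\tau^{-2/\alpha}\bar B=\tau^{-2/\alpha}(\bar B-\bar E)+\tau^{2k}r'\ge l_{k,\alpha}(r')(\bar B-\bar E)^\kappa,$$

where we used (4.3). Let $r'\uparrow r$. ∎

**Proof of Theorem 4.1.** We use Proposition 4.1, whose proof in the next section does not rely on this theorem. The functions $\varsigma$ and $s\mapsto\mathcal B_s(\mu)$ are continuous. By compactness, the partition and the priors can be chosen so that $\bar B-\bar E$ is arbitrarily close to $\varsigma_*(S_0)$. Also $\upsilon(S)\to\upsilon(S_0)$ as $|S-S_0|_*\to0$. Apply Proposition 6.1 on arbitrarily small neighbourhoods of $S_0$. ∎

## 7 Upper bound

We first show that the family $\Lambda$ contains nearly optimal estimators.

**Proposition 7.1.** *For any $\tau,\gamma>0$ there are $\lambda_n\in\Lambda$ and a finite continuous function $v$, with $0\le v\le\varsigma$, such that for large $n$ and all $S\in\mathcal W$,*

$$\delta_n^{-2}\mathcal R(\widehat S_{\lambda_n},S)\le(1+\gamma)\Big(\tau^{-2/\alpha}\int_0^1v(S(x))\,dx+\tau^{2k}r\Big)+\gamma .$$

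**Proof.** We work with the restarted process. Take $d=k$ and fix a large $m$. We shall choose $m_1,T,R,R_1,G$ in this order, independently of $n$, so that the type is available for large $n$. The grids allow us to choose $W$ and $a$ with

$$h\sim\tau h_n,\qquad a\sim A((1-1/m)nh).$$

Then $a\delta_n\to((1-1/m)\tau)^{1/\alpha}$. Below, $C$ may depend on $\tau$ but not on the type.

*Step 1: the residual signal.* Put $U=S-\widetilde S$ and $\Pi=\Pi_{1/(m_1h)}$. The two terms in

$$U=(S-\Pi S)+\Pi(S-\check S)$$

have disjoint frequencies. Since $S_0$ is fixed, $\|(S-\Pi S)^{(k)}\|\le\sqrt r+o(1)$. By Proposition 2.3,

$$\mathbf E\|(\Pi(S-\check S))^{(k)}\|^2\le\Big(\frac{2\pi}{m_1h}\Big)^{2k}C_m\delta_n^2 .$$

Choose $m_1$, as a function of $m$, so that this is at most $1/m$. Bounding the lower derivatives by the same decomposition, we get

$$\mathbf E\|U^{(k)}\|^2\le r+1/m+o(1),\qquad h^{2i}\mathbf E\|U^{(i)}\|^2\le C_m\delta_n^2\quad(0\le i\le k). \tag{7.1}$$

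*Step 2: localization of the energy.* Put $f_w(t)=aU(z_w+ht)$ for $0\le t\le T$. Each point lies in at most two windows. The Leibniz formula, Minkowski's inequality and $\sum_w\chi_{(w)}^2=1$ give

$$\Big(\frac h{a^2}\sum_w\|(\chi f_w)^{(k)}\|_T^2\Big)^{1/2}\le h^k\|U^{(k)}\|+\frac{C_m}T\sum_{i<k}h^i\|U^{(i)}\| .$$

By (7.1), we can choose $T$ so large that

$$\frac h{a^2}\sum_w\mathbf E\|(\chi f_w)^{(k)}\|_T^2\le(\tau^{2k}r+C/m)\,\delta_n^2. \tag{7.2}$$

*Step 3: windows with a large signal.* Put $\zeta=(|\check S-S|-R/a)_+$. By Proposition 2.3, we can choose $R$ so that $\mathbf E\|\zeta\|^2\le C\delta_n^2/m$.

Let $\mathcal K$ be as in Lemma 5.4, and let $\mathcal N$ be the union of the windows with $f_w\notin\mathcal K$. Markov's inequality and (7.1) give

$$\mathbf E|\mathcal N|\le\frac{2Ta^2}{R_1}\,\mathbf E\big(\|U\|^2+h^{2k}\|U^{(k)}\|^2\big)\le\frac{C_mT}{R_1}.$$

Choose $R_1$ so that $R^2\,\mathbf E|\mathcal N|\le1/m$.

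By (3.2),

$$S^\circ(x)-S(x)=a^{-1}\sum_w\chi_{(w)}(x)\,(G_w-\chi f_w)\Big(\frac{x-z_w}h\Big).$$

Inequality (2.4) bounds $|\widehat S_\lambda-S|^2$ both by $|S^\circ-S|^2+\zeta^2$ and by $2\zeta^2+8R^2/a^2$. Use the first bound outside $\mathcal N$ and the second on $\mathcal N$. The Cauchy–Schwarz inequality then yields

$$\mathcal R(\widehat S_\lambda,S)\le\frac h{a^2}\sum_w\mathbf E\,\|G_w-\chi f_w\|_T^2\,\mathbf 1_{\{f_w\in\mathcal K\}}+\frac Cm\delta_n^2. \tag{7.3}$$

*Step 4: the other windows.* Take $v$ and $G$ from Lemma 5.4, with tolerance $1/m$. Condition on the pilot sample. This fixes $f_w$ and does not change the law of the main sample. We claim that, uniformly in $S$, $w$ and $f_w\in\mathcal K$,

$$\mathbf E\big(\|G_w-\chi f_w\|_T^2\mid\text{pilot}\big)\le Tv(S(z_w))+\|(\chi f_w)^{(k)}\|_T^2+1/m+o(1). \tag{7.4}$$

By compactness it suffices to consider sequences along which $S(z_w)\to s$ and $f_w\to f$ uniformly. The class $\mathcal W$ is equicontinuous, so $S\to s$ uniformly on the window. Also $\widetilde S(z_w)\to s$.

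The residuals are $e_j=\xi_j+f_w(t_j)y_{j-1}/a$. By Lemma A.1, the maximum of $|y_{j-1}|/a$ over the window is tight. Hence $\max_j|e_j-\xi_j|/a\to0$ in probability. For a suitable $\eta>0$, with probability tending to one, only indices with $|\xi_j|>\eta a$ therefore contribute to (3.1).

The main sample has asymptotic density $1-1/m$, so our choice of $a$ meets the condition of Lemma 5.2. Thus $(X_{w,\iota})_{\iota\le L}$ converges in law to $(X_\iota)_{\iota\le L}$ under $Q_{s,f}$. Since $G$ is bounded and continuous, the left side of (7.4) tends to the left side of (5.2) at $(s,f)$. By Lemma 5.1, the left side of (5.2) at $(S(z_w),f_w)$ has the same limit. This proves (7.4).

Finally, $hW\le2$, and by equicontinuity

$$hT\sum_wv(S(z_w))=(1+1/m)\int_0^1v(S(x))\,dx+o(1).$$

Insert (7.4) and (7.2) in (7.3). The proposition follows if $m$ is large enough. ∎

**Proof of Proposition 4.1.** The observations $Y_{l,0}$ do not depend on $s$, and for $s=0$ the other marks are pure noise. Hence $\mathcal B_s(\mu)\le\mathcal B_0(\mu)$ and $\varsigma(s)\le\varsigma(0)$.

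For positivity, take a nonzero $f\in C_c^\infty(0,1)$ and the uniform prior $\mu$ on the two functions $0$ and $T^{-1/\alpha}f(\cdot/T)$. The map $(t,u)\mapsto(t/T,T^{-1/\alpha}u)$ reduces this experiment to the one with $T=1$. Therefore

$$\mathcal B_s(\mu)=c_1T^{1-2/\alpha},\qquad \mathcal E(\mu)=c_2T^{1-2/\alpha-2k}.$$

Here $c_1>0$ by Lemma 5.1. Taking $T$ large gives $\varsigma(s)>0$.

As a supremum of continuous functions, $\varsigma$ is lower semicontinuous. Next, note that all constant centres $S_0\equiv s'$ give the same class $\mathcal W$. Compare Proposition 7.1 with Proposition 6.1 for a single interval. Letting $\rho_0\to0$ and optimizing the prior, we obtain

$$l_{k,\alpha}(r)\varsigma(s')^\kappa\le(1+\gamma)\big(\tau^{-2/\alpha}v(s')+\tau^{2k}r\big)+\gamma,\qquad|s'|<1-\varepsilon .$$

Thus $\varsigma$ is finite. Let $s'\to s$ and use $v(s)\le\varsigma(s)$. Then let $\gamma\to0$ and minimize in $\tau$ by (4.3). This gives $\limsup_{s'\to s}\varsigma(s')\le\varsigma(s)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

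**Proof of Theorem 3.1.** We work with the restarted process and condition on the training sample. With overwhelming probability, the conclusion of Proposition 2.3(ii) holds and $b\asymp A(n/K)$. We work on this event. All $o(\cdot)$ terms below are uniform in $(\lambda,\rho)$ and in the training data.

*Step 1: decomposition of the error.* Write $\operatorname{pr}(\widehat S_\lambda;\bar S,\rho)-S=V_1+V_2$, with $|V_1|\le\rho+\ell^{C_0}\delta_n$ and $|V_2|\le\omega$. Then

$$\widehat S_{\lambda,\rho}-S=U_1+U_2,\qquad U_1=\Pi_DV_1,\quad U_2=\Pi_DV_2+(\Pi_DS-S).$$

The norm of $\Pi_D$ on bounded functions is $O(\ln n)$, and $D^{-k}=o(\delta_n)$. Hence

$$|U_1|_*\le\ell^{C}(\rho+\delta_n),\qquad\|\dot U_1\|\le2\pi D\|U_1\|,\qquad\|U_2\|+\|\dot U_2\|/D=o(\delta_n). \tag{7.5}$$

*Step 2: the eligible indices.* Let $[U]_g$ be the root mean square of $U(x_j)$ over all eligible indices of sample $g$. These indices repeat with period $\ell^4$. The quantile function $\sigma$ of their design points therefore satisfies $|\sigma(x)-x|\le C\ell^4/n$. Since $[U]_g=\|U\circ\sigma\|$, we have

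$$\big|[U]_g-\|U\|\big|\le C\ell^4n^{-1}\|\dot U\| .$$

As $D=n/\ell^5$, (7.5) gives $[U_1]_g=(1+o(1))\|U_1\|$ and $[U_2]_g=o(\delta_n)$.

*Step 3: the test points.* An eligible index is a test point with probability between $(1-C\bar F(\sqrt b))\bar F(b+\sqrt b)$ and $\bar F(b-\sqrt b)$. This is $(1+o(1))\bar F(b)$, uniformly in the index. The expected number $n_g$ of test points is thus of order $K/\ell^2$.

Segments are independent and contain at most $\ell^2$ indices. So the sum of $U^2(x_j)$ over the test points has mean $(1+o(1))n_g[U]_g^2$ and variance at most $\ell^2|U|_*^4n_g$. Apply Chebyshev's inequality to $U=1$ and $U=U_1$, and Markov's inequality to $U=U_2$. With probability at least $0.9$, the root mean squares of $U_1$ and $U_2$ over the test points are, respectively,

$$(1+o(1))\|U_1\|+O(\ell K^{-1/4}|U_1|_*)\qquad\text{and}\qquad o(\delta_n).$$

The event that $j$ is a test point is independent of $\xi_j$. Hence all test points have $|\xi_j|\le A(K)$, except with probability at most $n_g/K\to0$. In that case

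$$|y_j/y_{j-1}-S(x_j)|\le A(K)/b=n^{-1/\alpha+o(1)}=o(\delta_n),$$

because $k/(\alpha k+1)<1/\alpha$.

Now $K$ exceeds every power of $\ell$. The triangle inequality therefore shows that, with probability at least $3/4$,

$$\big|\mathrm{Err}_g(\lambda,\rho)-\|\widehat S_{\lambda,\rho}-S\|\big|\le o(1)\big(\|\widehat S_{\lambda,\rho}-S\|+\delta_n\big)+\rho K^{-1/8}. \tag{7.6}$$

*Step 4: selection.* The validation samples are independent. By Hoeffding's inequality, (7.6) holds for the median over $g$ except with probability $e^{-\ell/8}$. There are at most $n^3$ pairs $(\lambda,\rho)$, so it holds for all of them with overwhelming probability. Then (3.3) gives, for every pair,

$$\|\widehat S_*-S\|\le(1+o(1))\|\widehat S_{\lambda,\rho}-S\|+3\rho K^{-1/8}+o(\delta_n).$$

Choose $\rho\in[\ell^{C_0}\delta_n,2\ell^{C_0}\delta_n]$. The penalty is $o(\delta_n)$, and by (2.4)

$$\|\widehat S_{\lambda,\rho}-S\|\le\|\widehat S_\lambda-S\|+\|\omega\|+\|\Pi_DS-S\|=\|\widehat S_\lambda-S\|+o(\delta_n).$$

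Square and take expectations. The exceptional event contributes $o(\delta_n^2)$, since the loss is at most 4. Proposition 2.1 transfers the result to the original process. ∎

**Proof of Theorem 4.2.** By Proposition 4.1, the values $\varsigma_*(S)$, $S\in\mathcal W$, lie in a compact subset of $(0,\infty)$. Theorem 3.1 and Proposition 7.1 give, for each fixed $\tau$ and uniformly on $\mathcal W$,

$$\delta_n^{-2}\mathcal R(\widehat S_*,S)\le\tau^{-2/\alpha}\varsigma_*(S)+\tau^{2k}r+o(1).$$

On that compact set, finitely many values of $\tau$ approximate the minimum (4.3) to any given accuracy. This proves the theorem. ∎

## A Appendix

### A.1 Technical lemmas

We use Potter's bounds and Karamata's theorem [4] in the following forms. For $t\ge1$ and $x\ge2$,

$$\bar F(tx)\le Ct^{-\alpha/2}\bar F(x),\qquad A(tx)\le Ct^{2/\alpha}A(x). \tag{A.1}$$

As $x\to\infty$,

$$\mathbf E\,\xi_1^2\mathbf 1_{\{|\xi_1|\le x\}}\sim\frac\alpha{2-\alpha}x^2\bar F(x). \tag{A.2}$$

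**Lemma A.1.** *If $|S|_*\le1-\varepsilon$, both the original and the restarted process satisfy $\mathbf P(|y_j|>x)\le C\bar F(x)$ for all $j$ and $x>0$. In particular, $\mathbf E|y_j|^{\alpha/2}\le C$.*

**Proof.** With $\vartheta=1-\varepsilon$ we have $|y_j|\le|y_0|+\sum_i\vartheta^i|\xi_{j-i}|$. For large $x$, the event $|y_j|>x$ forces $|\xi_{j-i}|>\frac12(1-\sqrt\vartheta)\vartheta^{-i/2}x$ for some $i$. Sum the probabilities using (A.1). For bounded $x$, enlarge $C$. ∎

**Lemma A.2.** *Let $(v_j)$ be a finite predictable sequence, and let $Z=\prod_jp(\xi_j-v_j)/p(\xi_j)$. For $x,w>0$,*

$$\mathbf P(|\sqrt Z-1|>x)\le\mathbf P\Big(\sum_jv_j^2>w\Big)+\frac{Iw}{4x^2}.$$

**Proof.** Replacing $v_j$ by $v_j\mathbf 1\{\sum_{i\le j}v_i^2\le w\}$, we may assume that $\sum v_j^2\le w$. The affinity $H(v)=\int\sqrt{p(t-v)p(t)}\,dt$ lies in $(0,1]$, and $H(v)\ge1-Iv^2/8$ by (5.1). Successive conditioning shows that $Z$ and $\sqrt Z/\prod_jH(v_j)$ both have mean one. Thus $\mathbf E\sqrt Z\ge1-Iw/8$ and $\mathbf E(\sqrt Z-1)^2\le Iw/4$. Apply Markov's inequality. ∎

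### A.2 Properties of the point-wise estimators

**Proof of Proposition 2.1.** Let $j_0$ be the index preceding a segment. Given the past, the first value used in the segment is $y_{j_0+\ell}$. It differs from its restarted version by a shift of size at most $(1-\varepsilon)^\ell|y_{j_0}|$. Both versions contain the independent summand $\xi_{j_0+\ell}$, and $\int|\dot p|\le\sqrt I$. The later transitions in the segment coincide.

The conditional total variation distance is therefore at most $1\wedge C(1-\varepsilon)^\ell|y_{j_0}|$. By Lemma A.1, its mean is at most $C(1-\varepsilon)^{\ell\alpha/2}$. Sum over the segments. ∎

**Proof of Proposition 2.2.** Put $n'=n|J|/N$ and $a=A(n')$. Each part contains a number of order $n'$ of usable indices of the sample. Call the $i$-th part *good* if

$$a/B\le|y_{j_i-1}|\le Ba,\qquad|\xi_{j_i}|\le B'.$$

Since $|\xi_j|\le|y_j|+|y_{j-1}|$, the lower inequality fails with probability at most $\exp(-cn'\bar F(2a/B))$. By Lemma A.1, the upper inequality fails with probability at most $Cn'\bar F(Ba)$. The probability that some index has both $|y_{j-1}|\ge a/B$ and $|\xi_j|>B'$ is at most $Cn'\bar F(a/B)\bar F(B')$.

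Now $n'\bar F(ta)\to t^{-\alpha}$. Choosing first $B$ and then $B'$ large, we make each part good with probability at least $0.9$. The parts are independent. So at least $3N/4$ of them are good, except with probability $e^{-cN}$. This gives the bounds for $b_{J,N}$.

The Taylor polynomial $P_0$ of degree $k-1$ satisfies $|P_0-S|\le\omega_J$ on $J$. Its residuals in the good parts are at most $\Delta=\omega_J+C/b_{J,N}$. Hence at least $N/2$ residuals of $P_{J,N}$ are at most $\Delta$. Consequently $|P_{J,N}-P_0|\le2\Delta$ at $N/4$ or more points, which lie in distinct parts.

As $N\ge16d$, we can select $d$ of these points at mutual distances at least $|J|/(8d)$. Lagrange interpolation gives $\sup_J|P_{J,N}-P_0|\le2d(8d)^{d-1}\Delta$. Thus $\sup_J|P_{J,N}-S|\le(8d)^d\Delta$, and (2.3) follows from $N\ge C_1(8d)^d$. ∎

**Proof of Proposition 2.3.** For any partition of $[0,1]$ into intervals of a common length $t$,

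$$\sum_J|J|\,\omega_J^2=t^{2k}\|S^{(k)}\|^2. \tag{A.3}$$

(i) On an interval $J$, let $N_J$ be the smallest level $N\ge C_1(8k)^k$ such that (2.3) holds at this level and at all higher ones. It exists except with probability $e^{-c\ell}$, and $\mathbf P(N_J\text{ exists},\,N_J>N)\le C_me^{-cN}$.

Use the second bound in (2.4) at the level $N_J$, and the first bound at the later levels. Together with (A.1), this gives

$$|\check S-S|\le(8k)^k\omega_J+C_mN_J^{1+2/\alpha}\delta_n\quad\text{on }J.$$

If $N_J$ does not exist, the error is at most 2. In either case $|\check S-S|\le(8k)^k\omega_J+\delta_nZ_J$, with $\mathbf EZ_J^4\le C_m$. Both claims follow from (A.3) and $\mathbf E(Z_J-x)_+^2\le x^{-2}\mathbf EZ_J^4$.

(ii) For large $n$ we have $d\ge k$ and $\ell\ge C_1(8d)^d$. With overwhelming probability, (2.3) holds for all the dyadic intervals used. Take the dyadic partition with $|J|\asymp h_n/\ell$. Since $\omega_{J'}\le\omega_J$ for $J'\subset J$, inequality (2.4) gives

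$$|\bar S-S|\le\omega_J\ln n+2\ell/b_{J,\ell}\quad\text{on }J.$$

By (A.1), the last term is at most $\ell^{C_0}\delta_n$. Put $\omega=\omega_J\ln n$ on $J$. By (A.3), $\|\omega\|\le C\delta_n\ell^{-k}\ln n=o(\delta_n)$. ∎

### A.3 Proof of Proposition 4.2

Multiplying the noise by $\sigma>0$ leaves $\nu$ unchanged and divides $I$ by $\sigma^2$. It multiplies $\varsigma(s)$ by $\sigma^2$, as one sees by replacing $f$ with $\sigma f$ in (4.2). If $\varsigma(s)$ were a function of $I$, the product $I\varsigma(s)$ would therefore be the same for all densities.

Take a nonzero $w\in C_c^\infty(\mathbb R)$, and let $p_N(x)$ be proportional to $p(x)(1+N^{-1}w(x)\sin Nx)$. For large $N$, this density satisfies H with the same $\alpha$ and $c_+$. Moreover $p_N/p\to1$ uniformly, and by the Riemann–Lebesgue lemma

$$I(p_N)\to I(p)+\tfrac12\int w^2p .$$

In the Poisson experiment for $p_N$, split the likelihood ratios into the factors with $|u_l|>\eta$, $i<M$, and the rest. The first part converges in law to $Z^{\eta,M}$. The rest satisfies the condition of Lemma 5.3. To see this, apply Lemma A.2 conditionally on the points and pass to the limit of the partial products, using $\sum u_l^2<\infty$ and the boundedness of $I(p_N)$.

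Lemma 5.3, applied to each prior in (4.2), gives $\liminf_N\varsigma_{p_N}(s)\ge\varsigma_p(s)>0$. Hence $\liminf_NI(p_N)\varsigma_{p_N}(s)>I(p)\varsigma_p(s)$, and the product is not constant. ∎
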